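\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\dint}{\,\mathrm d}
\newcommand{\mon}{\textup{mon}}
\newcommand{\ran}{\textup{ran}}
\newcommand{\deter}{\textup{det}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\App}{APP}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
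\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Monte Carlo Approximation of Monotone Functions
for Correlated Gaussian Inputs and Self-Dual Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $L_1$-approximation of monotone functions with values
in~$[-1,1]$ when the $d$ variables are jointly Gaussian with known
covariance. The cost of a method is the number of function values it uses.
If no two variables are negatively correlated, then
$\exp(C\sqrt d\,\eps^{-1}\log^3(2d/\eps))$ random samples suffice for the
error~$\eps$, however ill-conditioned or singular the covariance may be.
For fixed small~$\eps$ this matches the known lower bound for independent
variables up to the logarithmic factor in the exponent.
In contrast, if all correlations equal~$-1/d$, then even Monte Carlo methods
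suffer from the curse of dimensionality.
We further show that, under the standard Gaussian measure, randomization
breaks the curse for the order induced by any self-dual cone:
deterministic methods need at least $2^{d/2-1}$ function values for the
error~$1/2$, while $\exp(Cd^{3/4}\eps^{-3/2}\log^3(2d/\eps))$ random samples
achieve the error~$\eps$.
\end{abstract}

\noindent\textbf{Keywords.\;} Monte Carlo approximation; monotone functions;
correlated inputs; self-dual cones; information-based complexity;
curse of dimensionality.

\section{Introduction}\label{sec:intro}

Let $\mu$ be a probability measure on~$\R^d$ and let $\K\subseteq\R^d$ be a
closed convex cone. Our subject is the problem
\[
 \App\colon F_\K\hookrightarrow L_1(\mu),\quad f\mapsto f,
\]
for the input set
\[
 F_\K:=\{f\colon\R^d\to[-1,1]\ \mu\text{-measurable}\mid
 f(x+h)\ge f(x)\text{ for all }x\in\R^d,\ h\in\K\}.
\]
The orthant $\K=[0,\infty)^d$ gives the functions which increase in every
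variable, and in this case we write $F_\mon^d$.

A deterministic algorithm $A_n$ evaluates $f$ at $n$ nodes, possibly chosen
adaptively, and returns an element of $L_1(\mu)$. A Monte Carlo method is a
random choice of such an algorithm, subject to the usual measurability
assumptions. Algorithms may depend on $\mu$ and~$\K$. The error is
\[
 e(A_n,F_\K,\mu):=\sup_{f\in F_\K}\E\|f-A_n(f)\|_{L_1(\mu)}.
\]
We denote the minimal errors in the two settings by $e^\deter(n,F_\K,\mu)$ and
$e^\ran(n,F_\K,\mu)$, and the least $n$ for which some Monte Carlo method has
error at most~$\eps$ by $n^\ran(\eps,F_\K,\mu)$.

For the coordinate order and the uniform distribution on $[0,1]^d$,
deterministic methods need exponentially many nodes, see Hinrichs, Novak and
Wo\'zniakowski~\cite{HNW11}. Kunsch~\cite{Ku18}, building on the Boolean
results of Bshouty and Tamon~\cite{BT96} and of Blum, Burch and
Langford~\cite{BBL98}, showed that the logarithm of the Monte Carlo complexity
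is only $\sqrt d/\eps$, up to logarithmic factors, as long as $\eps$ lies
between a multiple of $d^{-1/2}$ and a small constant. The upper bound comes
from a tensor product basis. It requires that the measure and the order are
both products, in the same coordinates.

We ask whether this product structure is the reason why randomization helps.
For Gaussian measures the answer is no. It is enough that the gradients of
monotone functions never enclose an obtuse angle. With $\gamma$ the standard
Gaussian measure and
\[
 \K^*:=\{y\in\R^d\mid\ip yh\ge0\text{ for all }h\in\K\}
\]
the dual cone, this condition reads $\K^*\subseteq\K$. It holds for all
\emph{self-dual} cones, $\K^*=\K$. After a linear change of variables it also
holds for the coordinate order under a Gaussian measure
$\gamma_\Sigma=N(0,\Sigma)$ whose covariance has non-negative entries.
By a theorem of Pitt~\cite{Pitt82}, these are exactly the Gaussian measures
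under which any two increasing functions are non-negatively correlated.

Section~\ref{sec:known} explains how far the existing techniques reach, and it
extends the deterministic curse of dimensionality to every self-dual cone,
\[
 e^\deter(n,F_\K,\gamma)\,\ge\,1-n\,2^{-d/2},
\]
see Theorem~\ref{thm:det}. The main results are in Section~\ref{sec:UB}.
For $0<\eps<1$ and every covariance matrix $\Sigma$ with non-negative entries
we prove
\[
 n^\ran(\eps,F_\mon^d,\gamma_\Sigma)
 \,\le\,\exp\biggl[C\,\frac{\sqrt d}{\eps}\,\log^3\frac{2d}{\eps}\biggr]
\]
with a numerical constant~$C$, see Theorem~\ref{thm:corr}. No assumption is
made on the strength of the correlations or on the condition number. In the
range of $\eps$ covered by Kunsch's lower bound, independent variables are
therefore the hardest case among all these measures, apart from the logarithmic
factor. The theorem also covers covariances with negative entries, at the price
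of their spectral distance from the non-negative ones, and it carries over to
the corresponding Gaussian copulas with arbitrary marginals. For every closed
convex cone with $\K^*\subseteq\K$ we obtain
\[
 n^\ran(\eps,F_\K,\gamma)
 \,\le\,\exp\biggl[C\,\frac{d^{3/4}}{\eps^{3/2}}\,\log^3\frac{2d}{\eps}\biggr],
\]
see Theorem~\ref{thm:cone}. So under $\gamma$ Monte Carlo breaks the curse for
all self-dual orders. We do not know whether the exponent $3/4$ is optimal.
Both bounds are attained with independent samples from the given measure.
Section~\ref{sec:LB} shows that a hypothesis on the correlations is needed. If
$d\ge2$ and all correlations equal $-1/d$, then
\[
 e^\ran(n,F_\mon^d,\gamma_\Sigma)\,\ge\,\tfrac1{100}-n\,3^{-d}.
\]

The upper bounds rest on a substitute for the tensor product basis. We multiply
$f$ by a Gaussian window and split its Fourier transform by a partition of
unity. Each piece is centred at an integer combination of some fixed vectors.
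We show that only short combinations matter and that the pieces, once shifted
to the origin, are on average close to polynomials of low degree. Monotonicity
enters the Fourier analysis through estimates along lines. Since translations
commute, these lines need not be orthogonal to each other.

The closest earlier work besides~\cite{Ku18} concerns product distributions
on~$\R^d$, see Harms and Yoshida~\cite{HY22}, Black~\cite{Bl24}, and Chen,
Ferreira Pinto, Harms and Servedio~\cite{CFHS26}. Learning under dependent
discrete inputs has been studied for Markov random fields under mixing
assumptions~\cite{CGMV26,KM15}. For Gaussian measures there is the surface area
method of Klivans, O'Donnell and Servedio~\cite{KOS08}, which we discuss below.

Throughout, $C$ denotes numerical constants which may change from line to line,
$\log$ is the natural logarithm, $|\cdot|$ is the Euclidean norm,
$|\cdot|_1$ the $\ell_1$-norm, and $\preceq$ the order of symmetric matrices as
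quadratic forms. We put $\sgn0:=1$. A function is called \emph{smooth} if its
derivatives of all orders exist and are bounded.

\section{Survey on known techniques}\label{sec:known}

\subsection{The classical approach -- products and surface area}

If $\Sigma=AA^\top$ for a $d\times D$ matrix $A$ with non-negative entries,
then a monotone function of $X\sim\gamma_\Sigma$ is a monotone function of $D$
independent variables, and~\cite{Ku18} applies with $\sqrt D$ in the exponent.
However, $D$ may have to be of order~$d^2$, and for $d\ge5$ there are
non-negative covariance matrices which admit no such factorization at all,
see~\cite{BSM03}.

The method of~\cite{KOS08} approximates a set of Gaussian surface
area~$\Gamma$, at fixed accuracy, by polynomials of degree of order~$\Gamma^2$.
The majority of the signs of $x_1,\dots,x_d$ is monotone and has surface area
of order~$\sqrt d$. Hence this method leads to degree~$d$ and does not break
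the curse even for the orthant. We still need surface area estimates for a
preliminary smoothing. Every smooth $f\in F_\K$ satisfies
\begin{equation}\label{eq:basic}
 \nabla f(x)\in\K^*\qquad\text{and}\qquad
 \Bigl|\int\nabla f\dint\gamma\Bigr|
 =\Bigl|\int x\,f(x)\dint\gamma(x)\Bigr|\le1 .
\end{equation}

\begin{lemma}\label{lem:acute}
Let $y$ be an integrable function on a measure space with values in~$\R^d$,
and assume that any two of its values have a non-negative inner product. Then
$\int|y|\le\sqrt d\,\bigl|\int y\bigr|$.
\end{lemma}

\begin{proof}
We may discard the zeros of~$y$. The matrix $M=\int yy^\top/|y|$ has trace
$\int|y|$, and
\[
 \frac{(\tr M)^2}{d}\le\tr M^2
 =\iint\frac{\ip{y(x)}{y(x')}^2}{|y(x)|\,|y(x')|}
 \le\iint\ip{y(x)}{y(x')}=\Bigl|\int y\Bigr|^2.\qedhere
\]
\end{proof}

For a symmetric matrix $S$ with $0\prec S\preceq I$ and $G\sim\gamma$ define
\[
 P_Sf(x):=\E f\bigl(\cos(S)x+\sin(S)G\bigr).
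\]
The following is a matrix version of a standard argument, compare
Pisier~\cite{Pi86} and Ledoux~\cite{Le94}.

\begin{lemma}\label{lem:smooth}
Let $f\colon\R^d\to[-1,1]$ be measurable.
\begin{enumerate}
\item[\textup{(a)}] The function $P_Sf$ is smooth and $|S\nabla P_Sf|\le1$.
\item[\textup{(b)}] If $f$ is smooth, then
 $\|f-P_Sf\|_{L_1(\gamma)}\le\int|S\nabla f|\dint\gamma$.
\item[\textup{(c)}] Let $\Gamma\ge1$ bound $\int|\nabla g|\dint\gamma$ for all
 smooth $g\in F_\K$. For $f\in F_\K$ and $0<\delta\le1$ there is a smooth
 $f_1\in F_\K$ with $\|f-f_1\|_{L_1(\gamma)}\le\delta$ and
 $|\nabla f_1|\le\Gamma/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the Gaussian kernel shows smoothness and
\[
 \nabla P_Sf(x)=\cot(S)\,\E\bigl[G\,f(\cos(S)x+\sin(S)G)\bigr].
\]
The expectation has norm at most~$1$ and $0\preceq S\cot(S)\preceq I$, which
gives~(a). For (b), take independent $X,G\sim\gamma$ and put
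$X_\tau=\cos(\tau S)X+\sin(\tau S)G$. Then $X_\tau\sim\gamma$, and its
derivative in $\tau$ is $SG_\tau$ with $G_\tau\sim\gamma$ independent
of~$X_\tau$. Thus
$\E|f(X_1)-f(X_0)|\le\int_0^1\E|S\nabla f(X_\tau)|\dint\tau$.
For (c), note that $P_{sI}$ maps $F_\K$ into itself and is a contraction on
$L_1(\gamma)$, and that $P_{\tau I}f\to f$ in $L_1(\gamma)$ as $\tau\to0$. Take
$f_1=P_{sI}f$ with $s=\delta/\Gamma$, apply (b) to $P_{\tau I}f$, and let
$\tau\to0$.
\end{proof}

\subsection{The deterministic curse for self-dual orders}

The fooling argument of~\cite{HNW11} works for every self-dual cone once the
splitting hyperplane is chosen properly.

\begin{theorem}\label{thm:det}
If $\K=\K^*$, then $e^\deter(n,F_\K,\gamma)\ge1-n\,2^{-d/2}$. In particular, a
deterministic algorithm with error at most $1/2$ uses at least $2^{d/2-1}$
function values.
\end{theorem}

\begin{proof}
Let $B$ be the unit ball and $A=\K\cap B$. For $x,x'\in A$ we have
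$|x-x'|^2\le2$. As in~\cite{ABV98}, the Brunn--Minkowski inequality gives
$\vol A\le\vol\frac12(A-A)\le2^{-d/2}\vol B$, that is,
$\gamma(\K)\le2^{-d/2}$.

A self-dual cone has interior points, so $z:=\int_\K x\dint\gamma(x)\in\K$ is
non-zero by Lemma~\ref{lem:acute}. The function $y\mapsto\gamma(y+\K)$ is
log-concave by Pr\'ekopa's theorem on marginals of log-concave
functions~\cite{Pr73}, and its gradient at the origin is~$-z$. Hence
$\gamma(y+\K)\le\gamma(\K)$ if $\ip yz\ge0$, and by symmetry
$\gamma(y-\K)\le\gamma(\K)$ if $\ip yz\le0$.

Run the algorithm on $f^*(x)=\sgn\ip xz$, which belongs to $F_\K$ because
$z\in\K^*$. Let $f_-$ equal $+1$ on the sets $x_i+\K$ for the nodes with
$f^*(x_i)=1$, and $-1$ elsewhere. Let $f_+$ equal $-1$ on the sets $x_i-\K$ for
the other nodes, and $+1$ elsewhere. Both functions lie in $F_\K$ and agree
with $f^*$ at all nodes, so they produce the same output. Their
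$L_1(\gamma)$-distance is at least $2(1-n\gamma(\K))$.
\end{proof}

\section{Breaking the curse without product structure}\label{sec:UB}

\subsection{The algorithm}

Let $V$ be a finite-dimensional subspace of the complex space $L_2(\mu)$ with
orthonormal basis $(\phi_l)$, and let $X_1,\dots,X_n$ be independent samples
from~$\mu$. We put
\[
 A_n(f):=\sum_l\biggl(\frac1n\sum_{i=1}^nf(X_i)\,\overline{\phi_l(X_i)}\biggr)\phi_l
\]
and, following~\cite[Lemma~3.1]{Ku18},
\begin{equation}\label{eq:alg}
 \bar A_n(f):=\frac12\int_{-1}^1\sgn\Real A_n(f_s)\dint s,
 \qquad\text{where }f_s:=\sgn(f-s).
\end{equation}

\begin{lemma}\label{lem:alg}
If $\dist_{L_2(\mu)}(f,V)^2\le\eps/4$ for all $f\in F_\K$ and
$n\ge4\dim V/\eps$, then $e(\bar A_n,F_\K,\mu)\le\eps$.
\end{lemma}

\begin{proof}
Each coefficient is estimated without bias and with variance at most $1/n$.
Since $f_s\in F_\K$, we get $\E\|f_s-A_n(f_s)\|_{L_2(\mu)}^2\le\eps/2$.
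Pointwise,
\[
 |f_s-\sgn\Real A_n(f_s)|\le2\,|f_s-A_n(f_s)|^2 .
\]
Now use $f=\frac12\int_{-1}^1f_s\dint s$.
\end{proof}

It remains to find a suitable space~$V$. We do so for $\mu=\gamma$; other
Gaussian measures will be handled by a change of variables. Let
\[
 \varphi(x):=(2\pi)^{-d/4}\eu^{-|x|^2/4},
\]
so that $f\mapsto f\varphi$ maps $L_2(\gamma)$ isometrically onto $L_2(\R^d)$.
From now on $\dist$ refers to $L_2(\gamma)$, while $\|\cdot\|$ and inner
products of scalar or vector-valued functions refer to $L_2(\R^d)$. We use the
unitary Fourier transform
$\hat\psi(\xi)=(2\pi)^{-d/2}\int\psi(x)\,\eu^{-\iu\ip\xi x}\dint x$, and
$\chi(D)$ is the operator which multiplies $\hat\psi$ by~$\chi$.

Fix vectors $w_1,\dots,w_m\in\R^d$ and weights $\beta_j>0$ such that
\begin{equation}\label{eq:bessel}
 |w_j|\le1\qquad\text{and}\qquad\sum_{j=1}^m\beta_j\,w_jw_j^\top\preceq I .
\end{equation}
Repetitions are allowed. With $t:=6+\log m$, define for $\zeta\in\Z^m$
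\[
 \theta_\zeta:=\sum_{j=1}^m\zeta_jw_j,\qquad
 p_\zeta(\xi):=\frac{\exp(-t|\zeta|_1-2|\xi-\theta_\zeta|^2)}
 {\sum_{\zeta'\in\Z^m}\exp(-t|\zeta'|_1-2|\xi-\theta_{\zeta'}|^2)},\qquad
 \chi_\zeta:=\sqrt{p_\zeta}.
\]
For $k\in\N$ the approximation space is
\[
 V_k:=\spn\Bigl\{\varphi^{-1}\chi_\zeta(D)
 \bigl(\eu^{\iu\ip{\theta_\zeta}{\cdot}}P\varphi\bigr)\Bigm|
 |\zeta|_1\le k,\ P\text{ a polynomial of degree}\le k\Bigr\}.
\]
Its dimension satisfies
\begin{equation}\label{eq:dim}
 \dim V_k\le(2m+1)^k(d+1)^k .
\end{equation}

\subsection{The key estimate}

For fixed $\xi$, the numbers $p_\zeta(\xi)$ form a probability distribution
on~$\Z^m$. We write $\E_\xi$ for the corresponding expectation and put
\[
 \bar\theta(\xi):=\E_\xi\theta_\zeta,\qquad v(\xi):=\xi-\bar\theta(\xi).
\]
The denominator of $p_\zeta$ is at least $\eu^{-2|\xi|^2}$. Therefore
$\E_\xi\eu^{2|\xi-\theta_\zeta|^2}$ is bounded by a multiple of
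$\eu^{2|\xi|^2}$, and by Jensen's inequality $\E_\xi|\theta_\zeta|^2$ grows at
most quadratically in~$\xi$. Differentiation gives
\begin{equation}\label{eq:diff}
 \tfrac12\nabla\chi_\zeta=(\theta_\zeta-\bar\theta)\,\chi_\zeta,\qquad
 \tfrac14\diver\bar\theta=\E_\xi|\theta_\zeta|^2-|\bar\theta|^2 .
\end{equation}

\begin{lemma}\label{lem:weights}
For all $\xi\in\R^d$ and all $j$,
\[
 |\ip{v(\xi)}{w_j}|\le2+\tfrac14\log m
 \qquad\text{and}\qquad
 \E_\xi|\zeta|_1\le\E_\xi\ip{\theta_\zeta}{\xi-\theta_\zeta}+\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $y_j=\ip{\xi-\theta_\zeta}{w_j}$ and let $e_j$ be the $j$-th unit vector
of~$\Z^m$. The ratio $p_{\zeta\pm e_j}/p_\zeta$ has expectation~$1$ and is at
least $\exp(-t\pm4y_j-2)$. Jensen's inequality yields $4|\E_\xi y_j|\le t+2$,
which is the first claim.

If $\zeta_j\ge1$, then $r:=p_{\zeta-e_j}/p_\zeta$ satisfies
\[
 t-2-4y_j\le\log r\le\log m-1+r/m .
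\]
Multiply by $\zeta_j^+=\max\{\zeta_j,0\}$ and take expectations. A shift of the
summation index shows $\E_\xi[\zeta_j^+r]\le\E_\xi\zeta_j^++1$. By the choice
of~$t$ we arrive at
\[
 4\,\E_\xi\zeta_j^+\le4\,\E_\xi[\zeta_j^+y_j]+1/m .
\]
The same holds with $(\zeta_j,y_j)$ replaced by $(-\zeta_j,-y_j)$. The sum of
these $2m$ inequalities is the second claim.
\end{proof}

The next lemma reduces the error analysis to a single inner product. Its first
half is a form of the IMS localization formula, see Simon~\cite{Si83}. The
computation in its second half is familiar from risk estimates for
exponentially weighted aggregates, see~\cite{DT08,LB06}.

\begin{lemma}\label{lem:local}
Let $f$ be smooth and bounded, let $\psi=f\varphi$, and define
\[
 W:=\iu\,v(D)\psi+\tfrac12\,x\psi,\qquad
 Z:=\sum_\zeta|\zeta|_1\,\|\chi_\zeta(D)\psi\|^2 .
\]
Then
\[
 k\,\dist(f,V_k)^2\,\le\,\|W\|^2+Z\,\le\,|\ip{\varphi\nabla f}{W}|+\tfrac12 .
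\]
\end{lemma}

\begin{proof}
The function $\psi$ is a Schwartz function, and
$\hat W=\iu\,(v+\frac12\nabla)\hat\psi$. Define $f_\zeta\in L_2(\gamma)$ by
$\chi_\zeta(D)\psi=\eu^{\iu\ip{\theta_\zeta}{\cdot}}f_\zeta\varphi$. Then
\[
 \eu^{\iu\ip{\theta_\zeta}{\cdot}}\varphi\nabla f_\zeta
 =(\nabla+\tfrac12x-\iu\theta_\zeta)\,\chi_\zeta(D)\psi .
\]
By~\eqref{eq:diff}, the Fourier transform of the right-hand side is
\[
 \iu\,(\xi-\theta_\zeta+\tfrac12\nabla)(\chi_\zeta\hat\psi)=\chi_\zeta\hat W .
\]
Hence $\sum_\zeta\int|\nabla f_\zeta|^2\dint\gamma=\|W\|^2$.

For $|\zeta|_1\le k$, replace $f_\zeta$ by its Hermite expansion up to
degree~$k$. This causes a squared error of at most
$k^{-1}\int|\nabla f_\zeta|^2\dint\gamma$. Replace all other $f_\zeta$ by zero,
which causes a total squared error of at most $Z/k$. Since
$\sum_\zeta\chi_\zeta^2=1$, the map
$(\psi_\zeta)_\zeta\mapsto\sum_\zeta\chi_\zeta(D)\psi_\zeta$ is a contraction
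from $\ell_2(L_2)$ to $L_2$, and it sends $(\chi_\zeta(D)\psi)_\zeta$
to~$\psi$. It sends the modified sequence into $\varphi V_k$. This proves the
first inequality.

For the second, note that $\varphi\nabla f=W+\iu\,\bar\theta(D)\psi$.
Integration by parts and \eqref{eq:diff} give
\begin{align*}
 \Real\ip{\iu\,\bar\theta(D)\psi}{W}
 &=\int\Bigl(\ip{\bar\theta}{v}\,|\hat\psi|^2
   +\tfrac14\ip{\bar\theta}{\nabla|\hat\psi|^2}\Bigr)\dint\xi\\
 &=\int\bigl(\ip{\bar\theta}{v}-\tfrac14\diver\bar\theta\bigr)|\hat\psi|^2\dint\xi
 =\int\E_\xi\ip{\theta_\zeta}{\xi-\theta_\zeta}\,|\hat\psi|^2\dint\xi .
\end{align*}
By Lemma~\ref{lem:weights}, this is at least $Z-\frac12\|\psi\|^2$. Here and
below, \emph{bounded} means $|f|\le1$, so that $\|\psi\|\le1$.
\end{proof}

We now bring in monotonicity, one direction at a time.

\begin{lemma}\label{lem:line}
Let $f\colon\R^d\to[-1,1]$ be smooth with $|\nabla f|\le L$, and let $h$ be a
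unit vector with $\partial_hf\ge0$. Put $J=\int\partial_hf\dint\gamma$, and let
$Q_N$ be the orthogonal projection onto the frequencies with
$|\ip\xi h|\le N$.
\begin{enumerate}
\item[\textup{(a)}] If $a$ is measurable with $0\le a\le c\,\partial_hf$ for a
 number $c>0$, then
 \[
  \|Q_N(a\varphi)\|^2\le3c\,\min\{N,L\}\int a\dint\gamma .
 \]
\item[\textup{(b)}] If $N\ge\Lambda\ge\log(3+L)$ and $|w|\le1$, then
 \begin{align*}
  \|(1-Q_N)(f\varphi)\|^2&\le CN^{-1}(J+\eu^{-\Lambda}),\\
  \|(1-Q_N)(\ip w\cdot f\varphi)\|^2&\le C\Lambda N^{-1}(J+\eu^{-\Lambda}).
 \end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The integral of $\partial_hf$ over any line of direction $h$ is at most~$2$.

(a) The bound with $L$ follows from $a\le cL$. For the other one let
$Bu(x)=N\int_0^{1/N}u(x+sh)\dint s$. Then $Ba\le2cN$, and the Cauchy--Schwarz
inequality gives $(B(a\varphi))^2\le Ba\cdot B(a\varphi^2)$. Thus
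$\|B(a\varphi)\|^2\le2cN\int a\dint\gamma$. For $|\ip\xi h|\le N$ the Fourier
multiplier of $B$ has modulus at least $2\sin\frac12>0.95$, and (a) follows.

(b) Write $x=(s,y)$ with $s=\ip xh$ and $y\in h^\perp$, and correspondingly
$\varphi(x)=\varphi_1(s)\varphi_2(y)$. Let $\ell(x)=\alpha s+b(y)$ stand for
either the constant~$1$ or the form $\ip wx$, and put
$\rho=|\alpha|(1+|s|)+|b|$. We split $f(s,y)=f(0,y)+f_0(s,y)$.

The Fourier transform of $\ell\varphi_1$ in the variable $s$, at the
frequency~$\eta$, is bounded by $C(|\eta|+|b|)\eu^{-\eta^2}$. Hence
\[
 \|(1-Q_N)(\ell f(0,\cdot)\varphi)\|^2\le C\eu^{-N^2}\le CN^{-1}\eu^{-\Lambda}.
\]

Next fix $y$ and let $u(s)=\ell f_0\varphi_1$. We have
\[
 |(\ell\varphi_1)'|\le\bigl(|\alpha|(1+\tfrac12s^2)+\tfrac12|b||s|\bigr)\varphi_1 .
\]
The integral of the right-hand side over the half-line which starts at $s$ and
points away from the origin is at most $4\rho(s)\varphi_1(s)$. Since $|f_0|$ is
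the integral of $\partial_hf$ between $0$ and $s$, Fubini's theorem and the
Cauchy--Schwarz inequality give
\[
 \int|u'|\dint s\le5\int\rho\,\varphi_1\,\partial_hf\dint s
 \le5\Bigl(2\int\rho^2\varphi_1^2\,\partial_hf\dint s\Bigr)^{1/2}.
\]
Insert this into $|\hat u(\eta)|\le|\eta|^{-1}\int|u'|\dint s$, square, and
integrate over $|\eta|>N$ and over~$y$. We obtain
\[
 \|(1-Q_N)(\ell f_0\varphi)\|^2\le CN^{-1}\int\rho^2\,\partial_hf\dint\gamma .
\]
For $\ell=1$ we have $\rho=1$ and are done. For $\ell=\ip w\cdot$ we have
$\rho\le1+|s|+|b|$, where $s$ and $b$ are centred Gaussian variables of
variance at most~$1$. So the integral of $\rho^2$ over $\{\rho^2>C\Lambda\}$ is
at most $C\eu^{-2\Lambda}$. As $\partial_hf\le\eu^\Lambda$, it follows that
$\int\rho^2\,\partial_hf\dint\gamma\le C(\Lambda J+\eu^{-\Lambda})$.
\end{proof}

The following estimate plays the role which the bound on Haar coefficients has
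in~\cite[Lemma~3.2]{Ku18}.

\begin{proposition}\label{prop:key}
Assume~\eqref{eq:bessel}. Let $f\colon\R^d\to[-1,1]$ be smooth with
$|\nabla f|\le L$, and suppose that
\[
 \nabla f=g+\sum_{j=1}^ma_jw_j,\qquad 0\le a_j\le c_j\,\partial_{h_j}f,
\]
with a measurable vector field $g$, measurable functions $a_j$, unit
vectors~$h_j$ and numbers $c_j>0$. Put
\[
 \Lambda:=\log\Bigl(3+m+L+\sum_j\beta_j\Bigr),\qquad
 \mathcal I:=\sum_{j=1}^m\int\Bigl(\frac{c_j}{\beta_j}\,a_j
 +\beta_j\,\partial_{h_j}f\Bigr)\dint\gamma .
\]
Then for all $k\in\N$,
\[
 \dist(f,V_k)^2\le\frac Ck\Bigl(\int|g|^2\dint\gamma+\Lambda^2(1+\mathcal I)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $W$ and $Z$ be as in Lemma~\ref{lem:local}. Fix $j$ and write
$I_j=\int a_j\dint\gamma$, $J_j=\int\partial_{h_j}f\dint\gamma$ and
$W_j=w_j^\top W$. Let $Q_N$ refer to the direction~$h_j$. By
Lemma~\ref{lem:weights}, the operator $w_j^\top v(D)$ has norm at
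most~$3\Lambda$, and it commutes with~$Q_N$. So Lemma~\ref{lem:line}(b) gives
\[
 \|(1-Q_N)W_j\|^2\le C\Lambda^2N^{-1}(J_j+\eu^{-\Lambda})
 \qquad\text{for }N\ge\Lambda .
\]
We split the frequencies at $N_i=2^i\Lambda$, $i\ge0$. Using
Lemma~\ref{lem:line}(a) and $\sum_i\min\{1,\sqrt{L/N_i}\}\le C\Lambda$, we find
\begin{align*}
 |\ip{a_j\varphi}{W_j}|
 &\le\|Q_\Lambda(a_j\varphi)\|\,\|W_j\|
  +\sum_{i\ge0}\|Q_{2N_i}(a_j\varphi)\|\,\|(1-Q_{N_i})W_j\|\\
 &\le\sqrt{3\Lambda c_jI_j}\,\|W_j\|
  +C\Lambda^2\sqrt{c_jI_j\,(J_j+\eu^{-\Lambda})}\\
 &\le\frac{\beta_j}4\|W_j\|^2
  +C\Lambda^2\Bigl(\frac{c_jI_j}{\beta_j}+\beta_jJ_j+\beta_j\eu^{-\Lambda}\Bigr).
\end{align*}
By~\eqref{eq:bessel} we have $\sum_j\beta_j\|W_j\|^2\le\|W\|^2$. Moreover,
$\sum_j\beta_j\eu^{-\Lambda}\le1$ and
$|\ip{g\varphi}{W}|\le\int|g|^2\dint\gamma+\frac14\|W\|^2$. Thus
Lemma~\ref{lem:local} yields
\[
 \|W\|^2+Z\le\tfrac12\|W\|^2+\int|g|^2\dint\gamma+C\Lambda^2(1+\mathcal I).
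\]
The norm $\|W\|$ is finite because $v$ grows at most linearly. We move its term
to the left and apply the first inequality of Lemma~\ref{lem:local}.
\end{proof}

\subsection{Complexity bounds}

Both applications of Proposition~\ref{prop:key} use the same device. Given unit
vectors $u_j$ and weights $\beta_j>0$, put
\begin{equation}\label{eq:MR}
 M:=\sum_j\beta_j\,u_ju_j^\top,\qquad R:=(I+M)^{-1},\qquad z:=\sum_j\beta_j\,u_j .
\end{equation}
However degenerate the system $(u_j)$ may be, for all vectors $y$ we have
\begin{equation}\label{eq:resolve}
 y=Ry+\sum_j\beta_j\ip{u_j}{y}\,Ru_j,\qquad
 \sum_j\beta_j\,(Ru_j)(Ru_j)^\top=RMR\preceq\tfrac14I .
\end{equation}

\begin{theorem}\label{thm:corr}
Let $\Sigma$ be a $d\times d$ covariance matrix. Assume that
$\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$ for some $\kappa\ge1$ and some
positive semidefinite matrix $\Sigma_0$ with non-negative entries. Then for
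$0<\eps<1$,
\[
 n^\ran(\eps,F_\mon^d,\gamma_\Sigma)
 \le\exp\biggl[C\,\frac{\kappa\sqrt d}{\eps}\,\log^3\frac{2\kappa d}{\eps}\biggr]
\]
with a numerical constant~$C$. The bound is attained by a method of the
form~\eqref{eq:alg}. If $\Sigma$ itself has non-negative entries, one may take
$\kappa=1$.
\end{theorem}

\begin{proof}
We discard coordinates of variance zero and rescale the others so that
$\Sigma_0$ has unit diagonal. Write $\Sigma_0=UU^\top$, where $U$ is a
$d\times r$ matrix of rank~$r$. Its rows $u_1,\dots,u_d\in\R^r$ are unit
vectors with $\ip{u_i}{u_j}\ge0$. By assumption, $\Sigma=UT^2U^\top$ for a
symmetric matrix $T$ with $I\preceq T\preceq\sqrt\kappa\,I$. The map
$x\mapsto UTx$ identifies $(\R^r,\gamma)$ with the support of $\gamma_\Sigma$.
It turns monotone functions into members of $F_\K$, where
\[
 \K=\{x\in\R^r\mid\ip{Tu_j}{x}\ge0\text{ for all }j\}.
\]
By Farkas' lemma, $\K^*$ is generated by the vectors $Tu_j$.

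For smooth $f_1\in F_\K$, the field $y:=T^{-1}\nabla f_1$ can therefore be
written as $y=\sum_jb_ju_j$ with $b_j\ge0$. The functions $b_j$ are measurable
if we take the representation of least Euclidean norm. The non-negativity of
the inner products and \eqref{eq:basic} give
\begin{equation}\label{eq:bj}
 0\le b_j\le\ip{u_j}{y},\qquad\Bigl|\int y\dint\gamma\Bigr|\le1 .
\end{equation}
By Lemma~\ref{lem:acute} we have $\int|\nabla f_1|\dint\gamma\le\sqrt{\kappa d}$.
Given any $f\in F_\K$, Lemma~\ref{lem:smooth}(c) thus provides a smooth
$f_1\in F_\K$ with $|\nabla f_1|\le32\sqrt{\kappa d}/\eps$ and
\[
 \|f-f_1\|_{L_2(\gamma)}^2\le2\,\|f-f_1\|_{L_1(\gamma)}\le\eps/16 .
\]

As weights we take those which scale $\Sigma_0$ to a doubly stochastic matrix,
compare Marshall and Olkin~\cite{MO68}. Namely, let $\beta\in(0,\infty)^d$
minimize $\frac12|z|^2-\sum_j\log\beta_j$, with $z$ from~\eqref{eq:MR}. A
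minimizer exists because $|z|^2\ge\sum_j\beta_j^2$. It satisfies
\begin{equation}\label{eq:sink}
 \ip{u_j}{z}=1/\beta_j,\qquad\text{hence}\qquad|z|^2=d
 \quad\text{and}\quad\beta_j\le1 .
\end{equation}
Put
\[
 w_j:=\kappa^{-1/2}\,TRu_j,\qquad h_j:=T^{-1}u_j/|T^{-1}u_j| .
\]
Then $\ip{u_j}{y}\le\partial_{h_j}f_1\le\sqrt\kappa\,\ip{u_j}{y}$, and
\eqref{eq:resolve} gives
\[
 \nabla f_1=\sum_j\sqrt\kappa\,b_j\,w_j
 +\sum_j\sqrt\kappa\,\beta_j\ip{u_j}{y}\,w_j .
\]
We apply Proposition~\ref{prop:key} with $g=0$ and $m=2d$, listing each triple
$(w_j,\beta_j,h_j)$ twice. Condition~\eqref{eq:bessel} holds
by~\eqref{eq:resolve}. In view of~\eqref{eq:bj}, we may take $c_j=\sqrt\kappa$
in the first sum and $c_j=\sqrt\kappa\,\beta_j$ in the second. By
\eqref{eq:sink}, both $\sum_jb_j/\beta_j$ and $\sum_j\beta_j\ip{u_j}{y}$ are
equal to $\ip yz$. Hence
\[
 \mathcal I\le(2\kappa+2\sqrt\kappa)\int\ip yz\dint\gamma\le4\kappa\sqrt d .
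\]
Since $\Lambda\le C\log(2\kappa d/\eps)$, we get $\dist(f_1,V_k)^2\le\eps/16$
for
\[
 k=\bigl\lceil C\kappa\sqrt d\,\eps^{-1}\log^2(2\kappa d/\eps)\bigr\rceil ,
\]
and so $\dist(f,V_k)^2\le\eps/4$. The space $V_k$ does not depend on~$f$.
Lemma~\ref{lem:alg} and \eqref{eq:dim} finish the proof.
\end{proof}

A general cone may have infinitely many facets, and then the coefficients $b_j$
are no longer available. Instead, we choose the $u_j$ so that the term $Ry$ in
\eqref{eq:resolve} is small, and we treat this term as the field~$g$.

\begin{theorem}\label{thm:cone}
Let $\K\subseteq\R^d$ be a closed convex cone with $\K^*\subseteq\K$, for
example a self-dual cone. Then for $0<\eps<1$,
\[
 n^\ran(\eps,F_\K,\gamma)
 \le\exp\biggl[C\,\frac{d^{3/4}}{\eps^{3/2}}\,\log^3\frac{2d}{\eps}\biggr]
\]
with a numerical constant~$C$. The bound is attained by a method of the
form~\eqref{eq:alg}.
\end{theorem}

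\begin{proof}
If $\K^*=\{0\}$, then $F_\K$ consists of constants, so assume otherwise. Any
two vectors in $\K^*$ have a non-negative inner product. By
Lemma~\ref{lem:acute} and \eqref{eq:basic},
\begin{equation}\label{eq:surface}
 \int|\nabla f_1|\dint\gamma\le\sqrt d\qquad\text{for all smooth }f_1\in F_\K .
\end{equation}
Put $q:=d^{3/4}\eps^{-1/2}$ and $\lambda:=d/q^2$.

We select the directions by a penalized form of the $D$-optimal design of
Kiefer and Wolfowitz~\cite{KW60}. Among all finite measures $\pi$ on the unit
vectors of~$\K^*$, maximize
\[
 \log\det(I+M)-\tfrac\lambda2|z|^2,\qquad\text{where }
 M=\int uu^\top\dint\pi,\quad z=\int u\dint\pi .
\]
By Lemma~\ref{lem:acute}, the mass of $\pi$ is at most $\sqrt d\,|z|$. So the
functional tends to $-\infty$ as the mass grows, and a maximizer exists by weak
compactness. By Carath\'eodory's theorem we may assume that
$\pi=\sum_{j=1}^m\beta_j\delta_{u_j}$ with $m\le2d^2$, which brings us to the
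situation of~\eqref{eq:MR}. Variation of $\pi$ by a scalar factor gives
$\lambda|z|^2=\tr(RM)\le d$. Variation by adding a point mass gives
$\ip u{Ru}\le\lambda\ip uz$ for every unit vector $u\in\K^*$. Since
$R^2\preceq R$, we conclude that
\begin{equation}\label{eq:design}
 |z|\le q\qquad\text{and}\qquad|Ry|^2\le\lambda\,|y|\,\ip yz
 \quad\text{for }y\in\K^* .
\end{equation}

Now let $f\in F_\K$. Lemma~\ref{lem:smooth}(c) provides a smooth $f_1\in F_\K$
with $\|f-f_1\|_{L_1(\gamma)}\le\eps/64$ and $|\nabla f_1|\le L:=64\sqrt d/\eps$.
From \eqref{eq:basic}, \eqref{eq:surface}, \eqref{eq:design} and the
Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:Rgrad}
 \int|R\nabla f_1|\dint\gamma\le\bigl(\lambda\sqrt d\,q\bigr)^{1/2}=\sqrt{\eps q}.
\end{equation}
To turn this into an $L_2$-bound we smooth once more. Let
$\sigma:=\frac1{64}\sqrt{\eps/q}$ and $f_2:=P_{\sigma R}f_1$. By
Lemma~\ref{lem:smooth}(b), $\|f_1-f_2\|_{L_1(\gamma)}\le\eps/64$, and hence
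$\|f-f_2\|_{L_2(\gamma)}^2\le\eps/16$.

The matrix $A:=\cos(\sigma R)$ commutes with $R$ and satisfies
$\frac12I\preceq A\preceq I$. We have $\nabla f_2=Ay$, where
\[
 y(x):=\E\nabla f_1\bigl(Ax+\sin(\sigma R)G\bigr)\in\K^* .
\]
In particular $|\nabla f_2|\le L$. By~\eqref{eq:resolve},
\[
 \nabla f_2=g+\sum_ja_jw_j\qquad\text{with}\quad
 g=R\nabla f_2,\quad a_j=\beta_j\ip{u_j}{y},\quad w_j=ARu_j ,
\]
and \eqref{eq:bessel} holds. Lemma~\ref{lem:smooth}(a) shows $|g|\le1/\sigma$,
and \eqref{eq:Rgrad} implies $\int|g|\dint\gamma\le\sqrt{\eps q}$. Therefore
$\int|g|^2\dint\gamma\le64q$.

For $h_j:=A^{-1}u_j/|A^{-1}u_j|$ we have
$0\le\frac12\ip{u_j}{y}\le\partial_{h_j}f_2\le\ip{u_j}{y}$. So we may take
$c_j=2\beta_j$, which leads to
\[
 \mathcal I\le3\int\ip yz\dint\gamma=3\int\ip{\nabla f_1}{z}\dint\gamma\le3q .
\]
As $\sum_j\beta_j\le\sqrt d\,q$, we have $\Lambda\le C\log(2d/\eps)$.
Proposition~\ref{prop:key} now gives $\dist(f_2,V_k)^2\le\eps/16$ for
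$k=\lceil Cq\,\eps^{-1}\log^2(2d/\eps)\rceil$. Thus $\dist(f,V_k)^2\le\eps/4$,
with $V_k$ independent of~$f$, and we conclude by Lemma~\ref{lem:alg}
and~\eqref{eq:dim}.
\end{proof}

\begin{remark}[Gaussian copulas]
Let $X\sim\gamma_\Sigma$, let $\Phi\colon\R^d\to\R^d$ be a Borel map which
preserves the coordinate order, and let $\nu$ be the law of $Y=\Phi(X)$. Then
Theorem~\ref{thm:corr} holds with $\nu$ in place of~$\gamma_\Sigma$. Indeed,
$f\circ\Phi$ is monotone whenever $f$ is. Conditional expectation given $Y$
maps the approximation space to a subspace of $L_2(\nu)$, and it increases
neither the dimension nor the distance to $f(Y)$. This covers arbitrary
marginals, in particular dependent inputs on $[0,1]^d$ and on $\{0,1\}^d$.
\end{remark}

\begin{remark}[Cost of the method]
As in~\cite{Ku18}, the complexity counts function values only, and the output
need not be monotone. We make no claim about the work needed to set up an
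orthonormal basis of~$V_k$.
\end{remark}

\section{Intractability under negative correlation}\label{sec:LB}

\subsection{The result -- the curse for Monte Carlo methods}

Positive correlations of any size are harmless by Theorem~\ref{thm:corr}.
Negative correlations can restore the curse even if they tend to zero and the
measure is non-degenerate.

\begin{theorem}\label{thm:LB}
Let $d\ge2$, $\Sigma_{ii}=1$, and $\Sigma_{ij}=-1/d$ for $i\ne j$. Then
\[
 e^\ran(n,F_\mon^d,\gamma_\Sigma)\ge\tfrac1{100}-n\,3^{-d}.
\]
\end{theorem}

\begin{remark}[Sharpness of the upper bounds]
The case $\Sigma=I$ is equivalent to the uniform distribution on the cube.
So~\cite[Theorem~4.1]{Ku18} gives
\[
 n^\ran(\eps,F_\mon^d,\gamma)>108\,\exp\Bigl(\frac{\sqrt d}{15\,\eps}-10\Bigr)
 \qquad\text{for }d\ge100,\quad\frac2{3\sqrt d}\le\eps\le\frac1{15}.
\]
In this range, Theorem~\ref{thm:corr} with $\kappa=1$ is optimal up to the
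logarithmic factor, as a bound valid for all non-negative~$\Sigma$.

Two gaps remain. The matrix in Theorem~\ref{thm:LB} admits $\kappa=d+1$, with
$\Sigma_0=I/d$. Hence the factor $\kappa$ in Theorem~\ref{thm:corr} cannot be
replaced by a power of $\kappa$ below~$1/2$, but we do not know the right
power. For fixed small $\eps$, the worst exponent of $d$ in $\log n^\ran$ among
self-dual cones lies between $1/2$, attained by the orthant, and~$3/4$.
\end{remark}

\subsection{The proof of the lower bound}

We use Bakhvalov's averaging argument~\cite{Bakh59}: it is enough to bound the
average error of deterministic algorithms for one random input. The input is an
up-set with random minimal points, and the algorithm receives augmented
information, as in~\cite{BBL98,Ku18}. Write $s(x)=x_1+\dots+x_d$ and $H=d/16$.

\subsubsection*{Step 1: The random input.}
Let $\Pi$ be a homogeneous Poisson process on the hyperplane $\{s=-H\}$. For
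$s(x)>-H$, the points of this hyperplane which lie below $x$ in the coordinate
order form a simplex $\Delta_x$ with volume proportional to $(s(x)+H)^{d-1}$.
We choose the intensity so that $\Delta_x$ contains $\log2$ points on average
when $s(x)=0$. Define $f(x)=+1$ if $s(x)>0$ or some point of $\Pi$ lies
below~$x$, and $f(x)=-1$ otherwise. Then $f\in F_\mon^d$.

Consider the slab $B=\{-\frac1{16}\le s\le0\}$. For $x\in B$, the mean number
of points in $\Delta_x$ is at most $\log2$ and at least
$(1-1/d)^{d-1}\log2\ge\eu^{-1}\log2$. So each of the two values of $f(x)$ has
probability at least~$0.22$.

\subsubsection*{Step 2: Augmented information.}
If $s(x)\le0$, every point of the hyperplane below $x$ has $\ell_1$-distance at
most $H$ from~$x$. For each node $x_i$ we reveal all points of $\Pi$ within
$\ell_1$-distance $H$ of~$x_i$. This determines $f(x_i)$. By induction over the
nodes, given the augmented information, the process outside the revealed balls
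is still a Poisson process of the original intensity.

Suppose that $x\in B$ has $\ell_1$-distance greater than $2H$ from all nodes.
Then $\Delta_x$ does not meet the revealed balls. Whatever the algorithm
returns at~$x$, its conditional mean absolute error there is at least~$0.44$.

\subsubsection*{Step 3: The final error bound.}
Under $\gamma_\Sigma$ the sum $s$ is a standard Gaussian variable, so
$\gamma_\Sigma(B)\ge0.024$. The matrix $\Sigma$ has the simple eigenvalue $1/d$,
and all its other eigenvalues equal $1+1/d$. Hence the density of
$\gamma_\Sigma$ is at most $\sqrt d\,(2\pi)^{-d/2}$. An $\ell_1$-ball of radius
$2H$ has volume $(d/4)^d/d!\le(\eu/4)^d/\sqrt d$, and therefore measure at
most $(\eu/(4\sqrt{2\pi}))^d\le3^{-d}$. Consequently, the average error of
every deterministic algorithm with $n$ nodes is at least
\[
 0.44\,\bigl(0.024-n\,3^{-d}\bigr)\ge\tfrac1{100}-n\,3^{-d}.
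\]
This proves Theorem~\ref{thm:LB}.\qed

\begin{thebibliography}{99}

\bibitem{ABV98}
\textsc{J.~Arias-de-Reyna, K.~Ball, R.~Villa}.
Concentration of the distances in finite dimensional normed spaces.
\emph{Mathematika}, 45:245--252, 1998.

\bibitem{Bakh59}
\textsc{N.~S.~Bakhvalov}.
On the approximate calculation of multiple integrals, 1959, in Russian.
English translation: \emph{Journal of Complexity}, 31(4):502--516, 2015.

\bibitem{BSM03}
\textsc{A.~Berman, N.~Shaked-Monderer}.
\emph{Completely Positive Matrices}. World Scientific, 2003.

\bibitem{Bl24}
\textsc{H.~Black}.
Nearly optimal bounds for sample-based testing and learning of $k$-monotone
functions. \emph{RANDOM}, 2024. arXiv:2310.12375.

\bibitem{BBL98}
\textsc{A.~Blum, C.~Burch, J.~Langford}.
On learning monotone Boolean functions. \emph{FOCS}, 408--415, 1998.

\bibitem{BT96}
\textsc{N.~H.~Bshouty, C.~Tamon}.
On the Fourier spectrum of monotone functions.
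\emph{Journal of the ACM}, 43(4):747--770, 1996.

\bibitem{CGMV26}
\textsc{G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, A.~Vasilyan}.
Learning $\mathsf{AC}^0$ under graphical models. Preprint, 2026.

\bibitem{CFHS26}
\textsc{X.~Chen, R.~Ferreira Pinto Jr., N.~Harms, R.~A.~Servedio}.
Testable testing: distribution-robust property testing.
arXiv:2611.27033, 2026.

\bibitem{DT08}
\textsc{A.~Dalalyan, A.~B.~Tsybakov}.
Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity.
\emph{Machine Learning}, 72:39--61, 2008.

\bibitem{HY22}
\textsc{N.~Harms, Y.~Yoshida}.
Downsampling for testing and learning in product distributions.
\emph{ICALP}, 2022.

\bibitem{HNW11}
\textsc{A.~Hinrichs, E.~Novak, H.~Wo\'zniakowski}.
The curse of dimensionality for the class of monotone functions and for the
class of convex functions.
\emph{Journal of Approximation Theory}, 163(8):955--965, 2011.

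\bibitem{KM15}
\textsc{V.~Kanade, E.~Mossel}.
MCMC learning. \emph{COLT}, 2015.

\bibitem{KW60}
\textsc{J.~Kiefer, J.~Wolfowitz}.
The equivalence of two extremum problems.
\emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{KOS08}
\textsc{A.~R.~Klivans, R.~O'Donnell, R.~A.~Servedio}.
Learning geometric concepts via Gaussian surface area.
\emph{FOCS}, 541--550, 2008.

\bibitem{Ku18}
\textsc{R.~J.~Kunsch}.
The difficulty of Monte Carlo approximation of multivariate monotone functions.
arXiv:1803.00099, 2018.

\bibitem{Le94}
\textsc{M.~Ledoux}.
Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space.
\emph{Bulletin des Sciences Math\'ematiques}, 118:485--510, 1994.

\bibitem{LB06}
\textsc{G.~Leung, A.~R.~Barron}.
Information theory and mixing least-squares regressions.
\emph{IEEE Transactions on Information Theory}, 52:3396--3410, 2006.

\bibitem{MO68}
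\textsc{A.~W.~Marshall, I.~Olkin}.
Scaling of matrices to achieve specified row and column sums.
\emph{Numerische Mathematik}, 12:83--90, 1968.

\bibitem{Pi86}
\textsc{G.~Pisier}.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206,
167--241. Springer, 1986.

\bibitem{Pitt82}
\textsc{L.~D.~Pitt}.
Positively correlated normal variables are associated.
\emph{Annals of Probability}, 10:496--499, 1982.

\bibitem{Pr73}
\textsc{A.~Pr\'ekopa}.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{Si83}
\textsc{B.~Simon}.
Semiclassical analysis of low lying eigenvalues,~I.
\emph{Annales de l'Institut Henri Poincar\'e~A}, 38:295--308, 1983.

\end{thebibliography}
\end{document}
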